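\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Convergence for weak-SINDy Surrogate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the error estimate of Russo and Laiu for polynomial surrogate models produced by weak-SINDy. Apart from the classical rate of polynomial approximation, the proof uses only the Pythagorean theorem and the equivalence of norms on a finite dimensional space. It yields a stronger bound under fewer hypotheses. With $J$ and $K$ the degrees of the basis and test functions, we show that (i) the estimate holds whenever the least squares matrix has full column rank, with one constant depending on $J$, and (ii) all constants are independent of $J$ and $K$ once $K$ is large relative to $J$. For continuous scalar dynamics, it is enough to take $K$ proportional to $J$. Finally, we show that a condition of this kind is necessary in (ii), by giving an analytic equation for which the error grows exponentially when $K=J$.
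\end{abstract}

\section{Introduction}
The equations that govern a dynamical system must often be inferred from an observed trajectory. The Sparse Identification of Nonlinear Dynamics (SINDy) method \cite{brunton} does so by fitting the velocity with a combination of prescribed functions of the state. Its weak form, due to Messenger and Bortz \cite{mb}, fits integrals of the velocity against test functions, so that the data need not be differentiated. When the true dynamics lie outside the span of the prescribed functions, the output is a surrogate model, and one would like to know how accurate it is.

Russo and Laiu \cite{rl} studied this question for $\dot x=f(x)$ on $[a,b]$, with polynomial basis functions of degree $J$ and polynomial test functions of degree $K$. Let $X$ be the range of $x$, let $C_xu=u\circ x$, and let $p^*_{J,K}$ be the surrogate dynamics. Their main theorem \cite[Section~3.1]{rl} assumes that the least squares matrix has full column rank, that $f\in H^m(X)$ and $x\in C^s([a,b])$ with $s<m/2$, and that $C_x$ is bounded in the $L^2$ and $H^s$ norms. Its conclusion is
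\begin{equation}\label{eq:RL}
\begin{aligned}
\|f\circ x-p^*_{J,K}\circ x\|_{L^2([a,b])}
\le{}& CK^{-s}\|f\circ x\|_{H^s([a,b])}+C\|C_x\|_{\op}J^{-m}\|f\|_{H^m(X)}\\
&+CK^{-s}\big(\|f\circ x\|_{H^s([a,b])}+\tilde C\big).
\end{aligned}
\end{equation}
Most of their proof is spent on bounding $\|p^*_{J,K}\circ x\|_{H^s}$. This takes two auxiliary polynomials, a strong convexity argument for the convergence of minimizers, error estimates for Legendre projections in Sobolev norms, and a reverse Sobolev inequality obtained from the Fa\`a di Bruno formula. We know of no other proof. The convergence results in \cite{prone,ddp,mb2} concern sampled data and do not treat \eqref{eq:RL}.

This paper shows that all of these steps can be omitted. We subtract a good polynomial approximation of $f$ \emph{before} splitting the error. The least squares property then controls the projection of the remaining polynomial onto the test space, and the rank assumption says that this projection controls every norm of it. The first of these two observations is a form of the quasi-optimality principle of generalized sampling, due to Adcock and Hansen \cite{ah} and sharpened by Adcock, Hansen, and Poon \cite{ahp}; see also the earlier work of Hrycak and Gr\"ochenig \cite{hg}. We prove the form that we need directly.

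The constant $\tilde C$ requires a comment. The statement of the theorem in \cite{rl} does not say what it depends on. The text preceding the theorem describes it as independent of $J$ and $K$, but obtains it by letting $K\to\infty$ with $J$ fixed. There are therefore three ways to read \eqref{eq:RL}, and we settle each of them.
\begin{enumerate}[(i)]
\item \emph{For all full rank pairs $(J,K)$, with $C$ independent of $J$ and $K$, and $\tilde C$ independent of $K$.} This is true, by Theorem~\ref{thm:main}(i).
\item \emph{For $K\ge K_0(J)$, with both constants independent of $J$ and $K$.} This is true, even with $\tilde C=0$, by Theorem~\ref{thm:main}(ii). For continuous $f$, the threshold $K_0(J)$ can be taken linear in $J$, by Proposition~\ref{prop:linear}.
\item \emph{For all full rank pairs, with both constants independent of $J$ and $K$.} This is false, by Proposition~\ref{prop:divergence}.
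\end{enumerate}

Section~\ref{sec:formulation} reviews the method and establishes a projection property. Section~\ref{sec:convergence} deduces the convergence theorem, whose entire proof consists of Lemma~\ref{lem:projection}, the classical Lemma~\ref{lem:legendre}, and the paragraph following Theorem~\ref{thm:main}. The rest of Section~\ref{sec:scalar} gives the linear threshold and bounds the error in the surrogate solution. Section~\ref{sec:systems} treats systems, and Section~\ref{sec:example} presents the divergent example.

\section{A formulation of the weak-SINDy technique}\label{sec:formulation}
In this section, we describe the method and the standing assumptions (Section~\ref{sec:review}) and then prove the one property of the method that the analysis uses (Section~\ref{sec:projection}).

\subsection{Review of weak-SINDy}\label{sec:review}
Let $x:[a,b]\to\mathbb{R}$ be a nonconstant, absolutely continuous solution of
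\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),
\end{equation}
with range $X$ and with $f\circ x\in L^2([a,b])$.

\begin{notation}
The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ without a subscript refer to $L^2([a,b])$, and $\|C_x\|_{\op}$ is the norm of $C_x:L^2(X)\to L^2([a,b])$. We write $\PP_n$ for the polynomials of degree at most $n$ in each variable, and $\PK$ for the orthogonal projection of $L^2([a,b])$ onto $\PP_K([a,b])$. The degrees $J$ and $K$ are positive integers, and
\[
V_J:=\{p\circ x : p\in\PP_J(X)\}.
\]
\end{notation}

Let $\{\varphi_j\}$ be a basis of $\PP_J(X)$ and $\{\psi_k\}$ an orthonormal basis of $\PP_K([a,b])$. The version of weak-SINDy analyzed in \cite{rl} minimizes $\|\bm{G}\bm{w}-\bm{b}\|_2$, where
\[
\bm{G}_{k,j}=\ip{\varphi_j\circ x}{\psi_k},\qquad \bm{b}_k=\ip{\dot x}{\psi_k},
\]
and returns the polynomial $\sum_j w_j\varphi_j$. By Parseval's identity, this polynomial is
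\begin{equation}\label{eq:ls}
p^*_{J,K}=\argmin_{p\in\PP_J(X)}\|\PK(f\circ x-p\circ x)\|.
\end{equation}

\begin{definition}
The pair $(J,K)$ is \emph{admissible} if $\bm{G}$ has full column rank, that is, if $p\mapsto\PK(p\circ x)$ is injective on $\PP_J(X)$.
\end{definition}

Admissibility makes the minimizer in \eqref{eq:ls} unique. It is a standing assumption in \cite[Section~2.4]{rl}.

\subsection{A projection property}\label{sec:projection}
The following lemma compares the surrogate with an arbitrary polynomial of the same degree.

\begin{lemma}\label{lem:projection}
Let $(J,K)$ be admissible, and suppose that $\tau\ge0$ satisfies
\begin{equation}\label{eq:tau}
\|v-\PK v\|\le\tau\|\PK v\|\qquad\text{for all }v\in V_J.
\end{equation}
Then, for every $p\in\PP_J(X)$,
\[
\|f\circ x-p^*_{J,K}\circ x\|\le(1+\tau)\,\|f\circ x-p\circ x\|.
\]
\end{lemma}

\begin{proof}
Put $r=(f-p)\circ x$ and $v=(p^*_{J,K}-p)\circ x\in V_J$. By \eqref{eq:ls}, $\PK r-\PK v$ is orthogonal to $\PK V_J$. So is $r-\PK r$. Hence $r-\PK v$ is orthogonal to $\PK v$, and by the Pythagorean theorem both have norm at most $\|r\|$. Therefore
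\[
\|f\circ x-p^*_{J,K}\circ x\|=\|r-v\|\le\|r-\PK v\|+\|v-\PK v\|\le\|r\|+\tau\|r\|.\qedhere
\]
\end{proof}

\begin{remark}
The least possible $\tau$ is $\tan\theta$, where $\theta$ is the angle between $V_J$ and the test space. Estimates of this type in terms of $\theta$ appear in \cite[Section~2]{ah}, and the sharp constant is $\sec\theta$ \cite{ahp}. The cruder constant $1+\tan\theta$ suffices here.
\end{remark}

\section{Analysis of the surrogate model for scalar ODEs}\label{sec:scalar}
By Lemma~\ref{lem:projection}, it remains to choose $p$ and to find $\tau$. Section~\ref{sec:convergence} does this in full generality, and Section~\ref{sec:linear} finds an explicit $\tau$ for continuous dynamics. Section~\ref{sec:solution} passes from the dynamics to the solution.

\subsection{Convergence of the surrogate dynamics}\label{sec:convergence}
We use the classical rate of polynomial approximation \cite[Theorem~2.3]{cq}. We recall its standard proof, in several variables for the sake of Section~\ref{sec:systems}.

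\begin{lemma}\label{lem:legendre}
Let $\Omega=\prod_{i=1}^N[\alpha_i,\beta_i]$ with $\alpha_i<\beta_i$, and let $\Pi_n$ be the orthogonal projection of $L^2(\Omega)$ onto $\PP_n(\Omega)$. For each real $\nu\ge0$, there is a constant $C=C(\Omega,\nu)$ such that
\[
\|u-\Pi_nu\|_{L^2(\Omega)}\le Cn^{-\nu}\|u\|_{H^\nu(\Omega)}\qquad\text{for all }u\in H^\nu(\Omega),\ n\ge1.
\]
\end{lemma}

\begin{proof}
The operator $\mathcal{L}u=-\sum_i\partial_i\big((y_i-\alpha_i)(\beta_i-y_i)\partial_iu\big)$ is symmetric on $H^2(\Omega)$. The tensor product Legendre polynomials form an orthogonal basis of eigenfunctions, with eigenvalues $\sum_ik_i(k_i+1)$. Those outside $\PP_n$ have eigenvalues larger than $n^2$. For integers $q\ge0$, Parseval's identity thus gives
\[
\|u-\Pi_nu\|_{L^2(\Omega)}\le n^{-2q}\|\mathcal{L}^qu\|_{L^2(\Omega)}\le Cn^{-2q}\|u\|_{H^{2q}(\Omega)}.
\]
Interpolation between $L^2$ and $H^{2q}$ gives the other values of $\nu$.
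\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Let $m,s>0$ and $f\in H^m(X)$. Suppose that $C_x$ is bounded in the $L^2$ norm and that $p\circ x\in H^s([a,b])$ for every polynomial $p$. Let $C$ be the larger of the constants $C(X,m)$ and $C([a,b],s)$ of Lemma~\ref{lem:legendre}, and set
\[
\varepsilon_J:=C\|C_x\|_{\op}J^{-m}\|f\|_{H^m(X)}.
\]
For each $J$, there is a constant $A_J$, depending only on $J$, $s$, and $x$, with the following properties.
\begin{enumerate}[(i)]
\item For every admissible pair $(J,K)$,
\begin{equation}\label{eq:main}
\|f\circ x-p^*_{J,K}\circ x\|\le\big(1+CA_JK^{-s}\big)\,\varepsilon_J.
\end{equation}
\item For every admissible pair with $K\ge K_0(J):=(CA_J)^{1/s}$,
\begin{equation}\label{eq:uniform}
\|f\circ x-p^*_{J,K}\circ x\|\le 2C\|C_x\|_{\op}J^{-m}\|f\|_{H^m(X)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
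Fix $J$, and let $K_J$ be the least $K$ for which $(J,K)$ is admissible; if there is none, there is nothing to prove. Then $v\mapsto\|\mathcal{P}_{K_J}v\|$ is a norm on the finite dimensional space $V_J\subset H^s([a,b])$. Hence there is a constant $A_J$ with $\|v\|_{H^s([a,b])}\le A_J\|\mathcal{P}_{K_J}v\|$ on $V_J$. Since the test spaces are nested, Lemma~\ref{lem:legendre} gives, for $K\ge K_J$ and $v\in V_J$,
\[
\|v-\PK v\|\le CK^{-s}\|v\|_{H^s([a,b])}\le CA_JK^{-s}\|\PK v\|.
\]
Lemma~\ref{lem:legendre} also provides $p\in\PP_J(X)$ with
\[
\|f\circ x-p\circ x\|\le\|C_x\|_{\op}\|f-p\|_{L^2(X)}\le\varepsilon_J.
\]
Lemma~\ref{lem:projection} with this $p$ and $\tau=CA_JK^{-s}$ proves (i). Part (ii) is the case $\tau\le1$.
\end{proof}

\begin{remark}[Recovering the estimate of Russo and Laiu]\label{rem:recover}
If $C_x$ is bounded in the $H^s$ norm, then $p\circ x\in H^s([a,b])$ for every polynomial $p$. Thus the hypotheses of \cite{rl} imply ours. The right-hand side of \eqref{eq:main} equals
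\[
C\|C_x\|_{\op}J^{-m}\|f\|_{H^m(X)}+CK^{-s}\tilde C,\qquad\tilde C:=A_J\varepsilon_J,
\]
so \eqref{eq:RL} holds for every admissible pair. For $K\ge K_0(J)$, \eqref{eq:uniform} gives \eqref{eq:RL} with $2C$ in place of $C$ and with $\tilde C=0$. In both cases, the terms containing $\|f\circ x\|_{H^s}$ can be deleted, and the assumptions $s<m/2$ and $x\in C^s([a,b])$ are not needed.
\end{remark}

\subsection{An explicit number of test functions}\label{sec:linear}
The proof of the convergence theorem is now complete. Like the proof in \cite{rl}, it does not tell us how fast $K$ should grow with $J$. The next proposition answers this when $f$ is continuous, as is the case whenever $m>1/2$. We follow the familiar strategy of deriving a sampling rate from a Bernstein inequality; see, e.g., \cite{aps}.

\begin{proposition}\label{prop:linear}
Suppose that $f$ is continuous on $X$ and that $C_x$ is bounded in the $L^2$ norm. Then $\kappa:=\max_X|f|/\min_X|f|$ is finite. Every pair with $K\ge2\kappa J$ is admissible and satisfies
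\[
\|f\circ x-p^*_{J,K}\circ x\|\le2\min_{p\in\PP_J(X)}\|f\circ x-p\circ x\|.
\]
In particular, if $f\in H^m(X)$, then \eqref{eq:uniform} holds for all $K\ge2\kappa J$.
\end{proposition}

\begin{proof}
Here $x\in C^1([a,b])$. For an interval $I\subset[a,b]$, applying $C_x$ to the indicator function of $x(I)$ gives
\[
|I|\le\|C_x\|_{\op}^2\,|x(I)|\le\|C_x\|_{\op}^2\int_I|\dot x|\,dt.
\]
Shrinking $I$ to a point shows that $\mu:=\min_X|f|\ge\|C_x\|_{\op}^{-2}>0$. Hence $x$ is strictly monotone, and $\mu\le|\dot x|\le\kappa\mu$.

For any interval $I=[\alpha,\beta]$, let $\sigma_I(y)=(y-\alpha)(\beta-y)$, and let $\ell_k$ be the orthonormal Legendre polynomials on $I$. If $u\in C^1(I)$ has Legendre coefficients $\hat u_k$, integration by parts gives $\int_I\sigma_Iu'\ell_k'=k(k+1)\hat u_k$. In particular, the functions $\ell_k'/\sqrt{k(k+1)}$, $k\ge1$, are orthonormal for the weight $\sigma_I$. Bessel's inequality yields
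\begin{equation}\label{eq:bessel}
\sum_kk(k+1)\hat u_k^2\le\int_I\sigma_I|u'|^2,\qquad\text{with equality if $u$ is a polynomial.}
\end{equation}
Let $v=p\circ x\in V_J$. By the mean value theorem, $\sigma_X(x(t))\ge\mu^2\sigma_{[a,b]}(t)$. We apply \eqref{eq:bessel} on $[a,b]$, substitute $y=x(t)$, apply \eqref{eq:bessel} on $X$, and substitute back:
\begin{align*}
K^2\|v-\PK v\|^2
&\le\int_a^b\sigma_{[a,b]}|\dot v|^2\,dt
\le\frac{\kappa}{\mu}\int_X\sigma_X|p'|^2\,dy\\
&\le\frac{\kappa}{\mu}J(J+1)\int_Xp^2\,dy
\le2\kappa^2J^2\|v\|^2.
\end{align*}
For $K\ge2\kappa J$, this gives $\|v-\PK v\|^2\le\frac12\|v\|^2$, which is \eqref{eq:tau} with $\tau=1$. In particular, $\PK v=0$ forces $v=0$ and hence $p=0$. So the pair is admissible, and Lemma~\ref{lem:projection} applies.
\end{proof}

\subsection{Error estimate for the surrogate solution}\label{sec:solution}
A bound on the dynamics gives a bound on the solution by the usual Gr\"onwall argument.

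\begin{proposition}\label{prop:solution}
Let $p$ be a polynomial with $\|f\circ x-p\circ x\|\le\varepsilon$. Let $\hat x$ solve $\dot{\hat x}=p(\hat x)$, $\hat x(a)=x(a)$, on $[a,\beta]\subset[a,b]$. If $L$ is a Lipschitz constant for $p$ on a set containing $x([a,\beta])$ and $\hat x([a,\beta])$, then
\[
\|x-\hat x\|_{L^\infty([a,\beta])}\le(\beta-a)^{1/2}\exp\big(L(\beta-a)\big)\,\varepsilon.
\]
\end{proposition}

\begin{proof}
Subtracting the two equations, integrating, and using the Cauchy--Schwarz inequality gives $|x(t)-\hat x(t)|\le(\beta-a)^{1/2}\varepsilon+L\int_a^t|x-\hat x|$ for $t\in[a,\beta]$. Gr\"onwall's inequality finishes the proof.
\end{proof}

Since $\exp(z)\le1/(1-z)$ for $0\le z<1$, this contains the short time estimate of \cite[Section~3.2]{rl}.

\section{Analysis of the surrogate model for ODE systems}\label{sec:systems}
In this section, $\mathbf{x}:[a,b]\to\mathbb{R}^N$ is an absolutely continuous solution of $\dot{\mathbf{x}}=f(\mathbf{x})$, and $X$ is a compact box with nonempty interior that contains its range. The method treats each component $f_i$ separately, and $p^*_{i,J,K}\in\PP_J(X)$ is defined by \eqref{eq:ls} with $f_i$ in place of $f$. The space $V_J$ and admissibility are defined as before.

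\begin{theorem}\label{thm:systems}
For each $i$, Theorem~\ref{thm:main} holds with $f_i$, $\mathbf{x}$, and $p^*_{i,J,K}$ in place of $f$, $x$, and $p^*_{J,K}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:legendre} holds in every dimension, and the proofs of Lemma~\ref{lem:projection} and Theorem~\ref{thm:main} make no use of the dimension of $X$.
\end{proof}

As in Remark~\ref{rem:recover}, this gives the convergence theorem for systems in \cite[Section~4.1]{rl}.

\begin{remark}
For $N\ge2$, the range of $\mathbf{x}$ has finite length and hence measure zero in $X$, so $C_{\mathbf{x}}$ cannot be bounded on $L^2(X)$. Our proof uses that hypothesis only to choose the comparison polynomial, and it is easily replaced. Suppose instead that $f_i$ is continuous on $X$ and that $\mathbf{x}\in C^s([a,b])$ for an integer $s\ge1$. Taking $p$ to be a best uniform approximation of $f_i$, the same proof gives, for every admissible pair,
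\[
\|f_i\circ\mathbf{x}-p^*_{i,J,K}\circ\mathbf{x}\|\le\big(1+CA_JK^{-s}\big)(b-a)^{1/2}\min_{p\in\PP_J(X)}\|f_i-p\|_{L^\infty(X)}.
\]
\end{remark}

\section{A divergent example}\label{sec:example}
In this section, we show that the rank assumption alone cannot give constants that are independent of both degrees. Consider
\begin{equation}\label{eq:example}
\dot x=2\sqrt{x},\qquad x(t)=t^2,\qquad t\in[1/100,\,1].
\end{equation}
The function $f(y)=2\sqrt y$ is analytic on $X=[10^{-4},1]$, and $x$ is a smooth diffeomorphism onto $X$. Thus the regularity and boundedness hypotheses of \eqref{eq:RL} hold for all $0<s<m/2$.

\begin{proposition}\label{prop:divergence}
For the equation \eqref{eq:example}, every pair $(J,J)$ is admissible, and there is a constant $c>0$ such that
\[
\|f\circ x-p^*_{J,J}\circ x\|\ge c\,(1.06)^J\qquad\text{for all }J\ge1.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:divergence}.
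\end{proof}

If $C$ and $\tilde C$ were independent of $J$ and $K$, the right-hand side of \eqref{eq:RL} would tend to zero along $K=J$, which contradicts Proposition~\ref{prop:divergence}. So neither the dependence on $J$ in Theorem~\ref{thm:main}(i) nor the threshold in Theorem~\ref{thm:main}(ii) can be removed. For the same equation, Proposition~\ref{prop:linear} shows that the error decays faster than every power of $J$ when $K\ge2\kappa J$.

\section{Conclusions}
The error estimate of Russo and Laiu follows from one orthogonality relation, the equivalence of norms on $V_J$, and the classical rate of polynomial approximation. The argument applies equally to scalar equations and to systems, and it needs no relation between $s$ and $m$. For continuous scalar dynamics with a bounded composition operator, a number of test functions proportional to $J$ brings the error within a factor of two of the best possible. With $K=J$, the linear system can be uniquely solvable for every $J$ while the surrogates diverge.

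\appendix
\section{Proof of Proposition \ref{prop:divergence}}\label{app:divergence}
This appendix plays no part in the convergence proofs. We show that $p^*_{J,J}$ interpolates $f$, and we derive two lower bounds for the error. One is strong when the product of the interpolation nodes is small, and the other when it is large.

Put $a=1/100$ and $n=J+1$. The letters $c$ and $C$ denote positive constants independent of $J$. We use two standard facts about Legendre polynomials; see \cite[Chapters~III and~IV]{szego}.

First, among monic polynomials of degree $n$, the monic Legendre polynomial $T_I$ of an interval $I$ has the least $L^2(I)$ norm. This norm is $|I|^{n+1/2}\big/\big(\sqrt{2n+1}\binom{2n}{n}\big)$. For fixed $I$, Stirling's formula gives
\begin{equation}\label{eq:monic}
c\,(|I|/4)^n\le\|T_I\|_{L^2(I)}\le C\,(|I|/4)^n.
\end{equation}

Second, by Laplace's integral formula, the Legendre polynomials normalized by $L_k(1)=1$ satisfy $|L_k|\le1$ on $[-1,1]$ and $|L_k(z)|\le(|z|+\sqrt{z^2-1})^k$ for real $z$ with $|z|\ge1$. The increasing affine map of $[a,1]$ onto $[-1,1]$ sends $0$ to $z=-101/99$, where $|z|+\sqrt{z^2-1}=11/9=:\rho$. In this normalization, the $k$-th Legendre coefficient of a polynomial $R$ on $[a,1]$ is at most $\frac{2k+1}{1-a}\|R\|_{L^1([a,1])}$ in absolute value. Summing over $k$ gives
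\begin{equation}\label{eq:growth}
|R(0)|\le\frac{(d+1)^2}{1-a}\,\rho^d\,\|R\|_{L^1([a,1])}\qquad\text{if }\deg R\le d.
\end{equation}

\paragraph{Admissibility and interpolation.}
A nonzero polynomial orthogonal to $\PP_J([a,1])$ changes sign at least $n$ times in $(a,1)$, since otherwise some element of $\PP_J$ would have the same sign pattern. If $0\ne p\in\PP_J$, then $p(t^2)$ has at most $J$ positive zeros, so it is not orthogonal to $\PP_J([a,1])$. Hence the square matrix $\bm{G}$ is invertible, and $(J,J)$ is admissible.

The linear system is then solved exactly, so the error
\[
E(t):=2t-p^*_{J,J}(t^2)
\]
is orthogonal to $\PP_J([a,1])$. It is a polynomial of degree at most $2J$, and it is nonzero because its odd part is $2t$. It therefore has distinct zeros $t_1,\dots,t_n\in(a,1)$. In other words, $p^*_{J,J}$ interpolates $f$ at $t_1^2,\dots,t_n^2$. Set
\[
\gamma=\prod_{i=1}^nt_i,\qquad\omega(t)=\prod_{i=1}^n(t-t_i),\qquad W(y)=\prod_{i=1}^n\Big(1-\frac{y}{t_i^2}\Big).
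\]

\paragraph{A formula for the error.}
We use the classical device of interpolating under the integral sign in
\[
2\sqrt y=\frac4\pi\int_0^\infty\frac{y}{y+u^2}\,du,\qquad y\ge0.
\]
For $u>0$, the expression
\[
\frac{y+u^2\,W(y)/W(-u^2)}{y+u^2}
\]
is a polynomial in $y$ of degree at most $J$, because the numerator vanishes at $y=-u^2$. It agrees with $y/(y+u^2)$ at each $t_i^2$, and it is integrable in $u$ for every $y\ge0$. Its integral, multiplied by $4/\pi$, is thus a polynomial of degree at most $J$ that interpolates $f$ at the points $t_i^2$. This polynomial must be $p^*_{J,J}$. Hence, for $t\in[0,1]$,
\begin{equation}\label{eq:factor}
E(t)=-W(t^2)\,h(t),\qquad h(t):=\frac4\pi\int_0^\infty\frac{u^2}{t^2+u^2}\,\frac{du}{W(-u^2)}.
\end{equation}
The integrand is positive. For $0<u\le a/\sqrt n$, we have $W(-u^2)\le(1+1/n)^n<3$ and $t^2+u^2\le2$. Keeping only this range of $u$ gives
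\begin{equation}\label{eq:h}
h(t)\ge c\,n^{-3/2}\qquad\text{for all }t\in[0,1].
\end{equation}

\paragraph{The first lower bound.}
The leading coefficient of $W$ is $\pm\gamma^{-2}$, and $\int_a^1W(t^2)^2\,dt\ge\frac12\int_XW(y)^2\,dy$. By \eqref{eq:factor}, \eqref{eq:h}, and \eqref{eq:monic} with $I=X=[a^2,1]$,
\begin{equation}\label{eq:first}
\|E\|\ge c\,n^{-3/2}\,\gamma^{-2}\Big(\frac{1-a^2}{4}\Big)^n.
\end{equation}

\paragraph{The second lower bound.}
The polynomial $R=\omega E$ has degree at most $3n$. By \eqref{eq:factor},
\[
R(t)=(-1)^{n+1}\gamma^{-2}\,\omega(t)^2\,h(t)\prod_{i=1}^n(t+t_i)\qquad\text{for }t\in[0,1].
\]
So $R$ does not change sign on $[a,1]$, and $|R(0)|=\gamma h(0)$. Since $\omega-T_{[a,1]}$ lies in $\PP_J$, it is orthogonal to $E$. Thus \eqref{eq:monic} gives
\[
\|R\|_{L^1([a,1])}=|\ip{\omega}{E}|=|\ip{T_{[a,1]}}{E}|\le C\Big(\frac{1-a}{4}\Big)^n\|E\|.
\]
Combining this with \eqref{eq:growth} for $d=3n$, and with \eqref{eq:h} at $t=0$, we obtain
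\begin{equation}\label{eq:second}
\|E\|\ge c\,n^{-7/2}\,\gamma\,\Big(\frac{4}{(1-a)\rho^3}\Big)^n.
\end{equation}

\paragraph{Conclusion.}
Multiplying \eqref{eq:first} by the square of \eqref{eq:second} eliminates $\gamma$:
\[
\|E\|^3\ge c\,n^{-17/2}\Big(\frac{4(1+a)}{(1-a)\rho^6}\Big)^n.
\]
The base equals $4\cdot\frac{101}{99}\cdot\big(\frac9{11}\big)^6>1.22$, while $1.06^3<1.2$. This proves the proposition.\hfill$\square$

\end{document}
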